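\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\cW{\mathcal{W}}
\def\cB{\mathcal{B}}
\def\cH{\mathcal{H}}
\def\cR{\mathcal{R}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\hC{\widehat{C}_n}
\def\cov{\mathrm{cov}}

\title{Conformal Prediction Under Many Covariate Shifts at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted conformal prediction guarantees coverage under one known covariate
shift. We construct a single band whose coverage lies between $1-\alpha$ and
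$1-\alpha+2\delta$ under every member of an arbitrary family of shifts, for all
distributions and sample sizes, and we determine what this guarantee costs. Cost
is measured by the mean squared distance to the oracle band with exact
conditional coverage. For families of finite VC dimension it is $r/n$, up to
logarithms and the error of the underlying model. Here $r$ is the number of
dimensions needed to approximate all the weighted conformal probability vectors
to Euclidean accuracy $\delta$. The lower bound applies to every method,
conformal or not. As an application we answer a question of Tibshirani, Barber,
Cand\`es and Ramdas, who asked for one band with kernel-weighted coverage around
every center. For the Gaussian kernel with bandwidth $h$ in $d$ dimensions, all
local coverages can be kept in $[1-\alpha,1-\alpha+1/n]$, at a cost of exact order
$(\log n)^{d/2}/(nh^d)$. For the ball, Epanechnikov and related kernels we find
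the trade-off between tolerance and cost, including the tolerance below which no
valid band is consistent.
\end{abstract}

\section{Introduction}

Suppose that $Z_i=(X_i,Y_i)\in\R^d\times\R$, $i=1,\ldots,n+1$, are i.i.d.\ from an
unknown distribution $P$, and that a possibly randomized prediction band $\hC$ is
built from the first $n\ge2$ points. A covariate shift is described by a function
$w\ge0$. The test covariate is drawn from the law proportional to $w\,dP_X$, and
the law of $Y|X$ is unchanged. The coverage of the band under this shift is
\begin{equation}
\label{eq:cov}
\cov_w=\frac{\E\big[w(X_{n+1})\,\one\{Y_{n+1}\in\hC(X_{n+1})\}\big]}
{\E\,w(X_{n+1})}.
\end{equation}
Throughout, we ignore any $w$ for which the denominator is zero or infinite. Given
a family $\cW$ of shifts, a level $\alpha\in(0,1)$ and a tolerance
$\delta\in[0,\alpha/2]$, we ask for one band such that
\begin{equation}
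\label{eq:goal}
1-\alpha\le\cov_w\le1-\alpha+2\delta\quad\text{for all $w\in\cW$ and all $P$}.
\end{equation}
We call such a band {\it $\delta$-valid}. Taking $\delta=\alpha/2$ removes the
upper limit. We write $\tau=1-\alpha+\delta$ for the midpoint of the permitted
range.

A coin flip between $\emptyset$ and $\R$ satisfies \eqref{eq:goal}, so the real
question is how informative a valid band can be. The answer is well understood at
two extremes. When $\cW$ spans a space of small dimension, conformal prediction
\citep{vovk2005} and its extensions \citep{tbcr2019,gibbs2025} give valid bands at
little cost. When $\cW$ contains all shifts, \eqref{eq:goal} implies conditional
coverage, which no informative band can have \citep{vovk2012,lei2014}. This paper
treats families in between. The rest of this section recalls the motivating
question and a basic lemma. Section \ref{sec:many} defines our band and states its
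consequences for local coverage. Section \ref{sec:rank} proves general upper and
lower bounds, and Section \ref{sec:discuss} describes what remains open.

\subsection{Weighted conformal prediction and local coverage}

For a single shift $w$, \citet{tbcr2019} compare the score of the test point with a
weighted quantile of the scores. For covariates $x=(x_1,\ldots,x_{n+1})$, their
weights form the probability vector
\begin{equation}
\label{eq:pw}
p^w=p^w(x)=\frac{(w(x_1),\ldots,w(x_{n+1}))}{\sum_{i=1}^{n+1}w(x_i)}.
\end{equation}
Statements about $p^w$ will refer only to those $w$ for which the sum is positive.

At the end of their paper, they apply this method to the shifts
\begin{equation}
\label{eq:kernel}
w_z=K\Big(\frac{\,\cdot\,-z}{h}\Big),
\end{equation}
where $K$ is a kernel, $h$ a bandwidth and $z$ a center. The inequality
$\cov_{w_z}\ge1-\alpha$ is a smoothed form of conditional coverage at $z$. Their
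band depends on $z$, and they leave open how to build one band that has this
property at all, or almost all, centers. Passing to the linear span does not help.
The translates of a Gaussian kernel, for example, span a dense space, so equality
at all centers would again be conditional coverage.

\subsection{Averaging lemma}

The following standard identity is our only use of exchangeability. For a band
$\hC$ and points $z_1,\ldots,z_{n+1}$, let $u_i(z_1,\ldots,z_{n+1})$ be the
probability that the band covers $z_i$ when it is trained on the other $n$ points,
taken in uniformly random order.

\begin{lemma}
\label{lem:avg}
If $Z_1,\ldots,Z_{n+1}$ are exchangeable and $f$ is bounded below, then
$$
\E\big[f(Z_{n+1})\,\one\{Y_{n+1}\in\hC(X_{n+1})\}\big]
=\frac1{n+1}\,\E\sum_{i=1}^{n+1}f(Z_i)\,u_i(Z_1,\ldots,Z_{n+1}).
$$
\end{lemma}

\begin{proof}
Applying an independent uniform permutation to the data leaves the left side
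unchanged. Averaging over the permutation, with the data fixed, gives the right
side.
\end{proof}

\section{Families of covariate shifts}
\label{sec:many}

Fix a real-valued score $s(x,y)$, trained on separate data, and write
$S_i=s(X_i,Y_i)$. A typical choice is $s(x,y)=|y-\mu_0(x)|-q_0(x)$, where $\mu_0$
estimates the regression function and $q_0$ estimates the conditional
$\tau$-quantile of the absolute residual.

\subsection{Balanced conformal prediction}

We decide which of the $n+1$ points to cover, allowing fractions. We prefer small
scores, and require every shift to see the right proportion covered. Let
$$
\cB(x)=\Big\{u\in[0,1]^{n+1}:\ |\langle p^w(x),u\rangle-\tau|\le\delta
\ \text{ for all }w\in\cW\Big\}.
$$
This set is compact and convex, and it contains the constant vector $\tau\one$. For
points $z_i=(x_i,y_i)$, let $\widehat u(z_1,\ldots,z_{n+1})$ be the solution of
smallest Euclidean norm to
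\begin{equation}
\label{eq:lp}
\text{minimize}\quad\sum_{i=1}^{n+1}u_i\,s(z_i)\quad\text{over }u\in\cB(x).
\end{equation}
With $U$ independent and uniform on $[0,1]$, define the {\it balanced conformal
band}\footnote{We assume the usual measurability of suprema over $\cW$. It holds
for countable families and, after completion, for families with a Borel
parametrization such as \eqref{eq:kernel}.}
\begin{equation}
\label{eq:band}
\hC(x)=\Big\{y:\ U<\widehat u_{n+1}\big(Z_1,\ldots,Z_n,(x,y)\big)\Big\}.
\end{equation}

\begin{theorem}
\label{thm:valid}
For any family $\cW$, score $s$ and $\delta\in[0,\alpha/2]$, the band
\eqref{eq:band} satisfies the inequalities in \eqref{eq:goal} whenever the data are
exchangeable. If $s$ is bounded below, then among all bands with this property it
minimizes $\E[S_{n+1}\one\{Y_{n+1}\in\hC(X_{n+1})\}]$, for every $P$.
\end{theorem}

\begin{proof}
Permuting the points permutes the coordinates of $\widehat u$. Hence the vector $u$
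in Lemma \ref{lem:avg} is $\widehat u$. By construction,
$|\sum_iw(X_i)(\widehat u_i-\tau)|\le\delta\sum_iw(X_i)$. Taking expectations and
using the lemma with $f=w$ gives $|\cov_w-\tau|\le\delta$.

Now take any band that is valid for all exchangeable data. Applying its guarantee
to a random ordering of fixed points $z_1,\ldots,z_{n+1}$ shows that its vector $u$
belongs to $\cB(x)$. Thus $\sum_iu_is(z_i)\ge\sum_i\widehat u_is(z_i)$, and the
lemma with $f=s$ finishes the proof.
\end{proof}

\begin{remark}
If $u,u'$ solve \eqref{eq:lp} for test scores $t<t'$, adding their optimality
inequalities gives $u_{n+1}\ge u'_{n+1}$. So $\hC(x)$ is a sublevel set of the
score, and an interval for the residual score above. When $\cW=\{w\}$ with $w>0$ and
$\delta=0$, the method is randomized weighted conformal prediction with score
$s/w$.
\end{remark}

\begin{remark}
\label{rem:lit}
The closest earlier work is \citet{gibbs2025}. For finite $\cW$ and $\delta=0$, the
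program \eqref{eq:lp} is the dual of their quantile regression, and the
randomization in \eqref{eq:band} is theirs. For infinite-dimensional classes they
add a penalty and obtain coverage up to a term that depends on the fit. Theorem
\ref{thm:valid} is a short step from their construction. Its second claim follows
the universality and optimality arguments for ordinary conformal prediction
\citep{abb2024,tbr2026}. Our main contribution is to determine the cost of
\eqref{eq:goal}.

\citet{barber2021} obtain one-sided coverage on all sufficiently large sets in a VC
class, with an efficiency guarantee whose slack is of order $n^{-1/2}$ up to
logarithms. Our results concern tolerances below that scale. The localized method
of \citet{guan2023} has exact marginal coverage. That of \citet{hore2025} has exact
coverage given a random center drawn near the test point, which is a different
guarantee from \eqref{eq:goal} at each fixed center. \citet{conrad2026} and
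\citet{min2026} bound the conditional coverage error of localized methods under
regularity assumptions.
\end{remark}

\subsection{Distance to the oracle}

Let $q(x)$ be the $\tau$-quantile of $S=s(X,Y)$ given $X=x$. The oracle band is
$C^*(x)=\{y:s(x,y)\le q(x)\}$. For any band, define
$$
\Delta=\P\big\{Y_{n+1}\in\hC(X_{n+1})\,\triangle\,C^*(X_{n+1})\ \big|\
X_{n+1},\hC\big\},\qquad \cR=\E\,\Delta^2.
$$
We call $\cR$ the {\it risk}. The conditioning includes the training data and any
internal randomness, so the coin-flip band has constant risk. For a band made of
sublevel sets of the score, $\cR$ is the mean squared deviation of its conditional
coverage from that of the oracle.

Our lower bounds need only that $\P\{S\le q(X)\,|\,X\}=\tau$. We then call $P$ {\it
continuous}. For upper bounds, we call $P$ {\it $L$-regular}, where $L\ge1$, if
$|S|\le L$ and the law of $S$ given $X=x$ has a density between $1/L$ and $L$ on
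$[q(x)-1/L,\,q(x)+1/L]$. No smoothness in $x$ is assumed. The error of the
underlying model enters through
\begin{equation}
\label{eq:approx}
\cA=\inf\bigg\{\E\big(q(X)-g(X)\big)^2+\delta\sum_j|\nu_j|\ :\
g=\sum_j\nu_j\frac{w_j}{\E\,w_j(X)}\bigg\},
\end{equation}
where the infimum runs over finite combinations of shifts $w_j\in\cW$. Taking $g=0$
gives $\cA\le\E\,q(X)^2$. For the residual score, this is the mean squared error of
$q_0$, so $\cA=0$ when $q_0$ is correct.

\subsection{Local coverage at every center}

We consider the Gaussian kernel $K(x)=e^{-\|x\|^2/2}$ and the kernels
$$
K_a(x)=(1-\|x\|^2)^a\,\one\{\|x\|\le1\},\qquad a=0,1,2,\ldots,
$$
which include the ball ($a=0$), Epanechnikov ($a=1$) and biweight ($a=2$) kernels.
Fix $0<\kappa<1/d$ and $\gamma>1/2$, and set
$$
h=n^{-\kappa},\qquad N=nh^d,\qquad 2\delta=N^{-\gamma}.
$$
Thus $N$ is the local sample size. Validity means that every local coverage lies in
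$[1-\alpha,\,1-\alpha+N^{-\gamma}]$, for every distribution.

\begin{corollary}
\label{cor:kernel}
Let $\cW=\{w_z:z\in[0,1]^d\}$, and let $P_X$ be supported on $[0,1]^d$ with density
between $1/L$ and $L$. For all large $n$, the lower bounds below hold for every
$\delta$-valid band at every continuous $P$. The upper bounds hold for the band
\eqref{eq:band} at every $L$-regular $P$.
\begin{enumerate}
\item[(a)] For the Gaussian kernel,
$$
c\,\frac{(\log n)^{d/2}}{N}\ \le\ \cR\ \le\ C\,\frac{(\log n)^{d/2}}{N}+C\cA.
$$
\item[(b)] For $K_a$, put $\gamma_a=\frac12+\frac{2a+1}{2d}$. If $\gamma<\gamma_a$,
then
$$
\frac cN\bigg(\frac{N^{2\gamma-1}}{\log^2n}\bigg)^{d/(2a+1)}\ \le\ \cR\ \le\
\frac CN\Big(N^{2\gamma-1}\log n\Big)^{d/(2a+1)}+C\cA.
$$
If $\gamma>\gamma_a$, then $\cR\ge c$.
\end{enumerate}
If the centers range over all of $\R^d$, the same statements hold with
$Ch\sqrt{\log n}$ added to the upper bounds. The positive constants, and the
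threshold on $n$, depend only on $\alpha,L,d,\kappa,\gamma$ and the kernel.
\end{corollary}

The corollary is proved in Section \ref{sec:corproof}, using the general lemmas of
the next section. For a fixed regular $P$ we have $\cA\to0$, because kernel
smoothing of $q$ converges in $L^2$ and uses coefficients of bounded total mass. So
in case (a), and in case (b) with $\gamma<\gamma_a$, one band has finite-sample
coverage at every center and also converges to the conditional oracle. This answers
the question of \citet{tbcr2019}.

\begin{remark}
In part (a) we may choose $\gamma$ so that $N^{-\gamma}=1/n$. This is the accuracy
that ordinary conformal prediction gives for marginal coverage alone. Here it holds
at all centers, and the risk exceeds the variance $1/N$ of a single local quantile
only by the necessary factor $(\log n)^{d/2}$. With the ball kernel, no consistent
band can improve on the exponent in $N^{-1/2-1/(2d)}$. The choice of kernel thus
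changes what can be guaranteed by powers of $N$.
\end{remark}

\section{Approximate rank}
\label{sec:rank}

We now identify the quantity that governs the cost for a general family. We state
the theorem, prove the lemmas behind its two halves, and then deduce the theorem
and Corollary \ref{cor:kernel}. From here on $\delta>0$ and $\ell=\log(n/\delta)$.
Until Section \ref{sec:corproof}, constants depend only on $\alpha$ and $L$.

\subsection{The cost of simultaneous coverage}

\begin{definition}
The {\it approximate rank} $r(x;\epsilon)$ is the smallest dimension of a linear
subspace of $\R^{n+1}$ that lies within Euclidean distance $\epsilon$ of $p^w(x)$
for every $w\in\cW$.
\end{definition}

This is the inverse of the sequence of Kolmogorov widths of the vectors $p^w$. It is
related to the effective sample size discussed by \citet{tbcr2019}, which is
$\|p^w\|_2^{-2}$. Indeed, $r(x;\epsilon)=0$ exactly when every shift has effective
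sample size at least $\epsilon^{-2}$.

Let $V\ge1$ bound the VC dimension of the sets $\{(x,t):t<b\,w(x)\}$, with $b>0$ and
$w\in\cW$. Only the upper bounds require $V<\infty$.

\begin{theorem}
\label{thm:rank}
\begin{enumerate}
\item[(a)] For every $L$-regular $P$, the band \eqref{eq:band} satisfies
$$
\cR\le\frac Cn\bigg(1+\log n\cdot
\E\,r\Big(X_1,\ldots,X_{n+1};\frac{c\,\delta}{\sqrt{V\ell}}\Big)\bigg)+C\cA.
$$
\item[(b)] Let $x=(x_1,\ldots,x_{n+1})$ be any covariates, and let $P$ be any
continuous distribution for which $P_X$ is their empirical distribution. Every
$\delta$-valid band satisfies
$$
\cR\ge\frac cn\,r\big(x;\,C\delta\log(e/\delta)\big).
$$
\end{enumerate}
\end{theorem}

Consider regular distributions with $q=0$, so that the underlying model is correct
and the whole risk is the price of the guarantee. Over this class, the theorem
identifies the minimax risk as $\max_xr(x;\delta)/n$, up to an additive $1/n$ and
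logarithmic factors in the bound and in the argument $\delta$. Part (b) assumes
validity only for i.i.d.\ data.

\subsection{Balancing lemma}

Write $I_i^*=\one\{S_i\le q(X_i)\}$, and let $\circ$ denote the entrywise product.
The next lemma shows that noise in $m$ directions can be cancelled at total cost of
order $m$. The remaining noise is absorbed by the tolerance. The proof uses an
offset Rademacher process, in the sense of \citet{liang2015}.

\begin{lemma}
\label{lem:balance}
There is a constant $\eta>0$ with the following property. Let $P$ be $L$-regular,
and condition on $X_1,\ldots,X_{n+1}$. Suppose that $\zeta\in[0,1]^{n+1}$ has at
most $J$ entries different from one, and that $\Pi$ is an orthogonal projection of
rank at most $m$ with
\begin{equation}
\label{eq:cond}
\max_i\Pi_{ii}\le\frac{\eta}{\log n},\qquad
\sup_{w\in\cW}\big\|\Pi^\perp(\zeta\circ p^w)\big\|_2\le\frac{\eta\delta}{\sqrt{V\ell}},
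\end{equation}
where $\Pi^\perp$ is the complementary projection. Then
$$
\E\bigg[\sum_{i=1}^{n+1}S_i(\widehat u_i-I_i^*)\ \bigg|\ X_1,\ldots,X_{n+1}\bigg]
\le C(1+m+J).
$$
\end{lemma}

\begin{proof}
All expectations are conditional on the covariates. Write $q_i=q(X_i)$, and let $q$
also denote the vector of these values.

{\it Step 1: duality.} Let $\cD$ be the symmetric convex hull of the vectors
$\zeta\circ p^w$. Its gauge $\|\cdot\|_\cD$ is a norm on its span. Suppose that
$u'\in[0,1]^{n+1}$ satisfies $|\langle\zeta\circ p^w,u'-\tau\one\rangle|\le\delta$
for all $w$. Then $\tau\one+\zeta\circ(u'-\tau\one)$ is feasible in \eqref{eq:lp},
and its objective differs from $\sum_iu_i'S_i$ by at most $LJ$. By the minimax
theorem,
\begin{align*}
\sum_i\widehat u_iS_i-LJ
&\le\min_{u'\in[0,1]^{n+1}}\ \sup_{g\in\mathrm{span}\,\cD}
\Big\{\sum_iu_i'S_i-\langle g,u'-\tau\one\rangle-\delta\|g\|_\cD\Big\}\\
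&=\sup_{g\in\mathrm{span}\,\cD}\Big\{\sum_i\phi_i(g_i)-\delta\|g\|_\cD\Big\},
\end{align*}
where $\phi_i(t)=\min(S_i-t,0)+\tau t$. We have $\phi_i(0)\ge-L$ and
$\phi_i(t)\le L-\min(\tau,1-\tau)|t|$. The last supremum can therefore be restricted
to the nonrandom set $G=\{g\in\mathrm{span}\,\cD:\|g\|_1\le Cn\}$.

{\it Step 2: symmetrization.} Let $F_i$ be the conditional distribution function of
$S_i$. Then
$$
\E\,\phi_i(q_i)=\E[S_iI_i^*],\qquad
D_i(t):=\E\,\phi_i(q_i)-\E\,\phi_i(t)=\int_{q_i}^t(F_i(v)-\tau)\,dv\ge0.
$$
Regularity gives $|F_i(v)-\tau|\ge L^{-1}\min(|v-q_i|,1/L)$. Maximizing over $t$, we
obtain
\begin{equation}
\label{eq:fenchel}
b\,(t-q_i)-D_i(t)\le Lb^2/2\qquad\text{for all $t\in\R$ and $|b|\le L^{-2}$}.
\end{equation}
Put $Q(g)=\sum_iD_i(g_i)+\delta\|g\|_\cD$, and let $\sigma_i$ be independent uniform
signs. Centering and symmetrizing give the first inequality in
\begin{align}
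\E\sup_{g\in G}\Big\{\sum_i\big(\phi_i(g_i)-\phi_i(q_i)\big)-\delta\|g\|_\cD\Big\}
&\le\E\sup_{g\in G}\Big\{2\sum_i\sigma_i\big(\phi_i(g_i)-\phi_i(q_i)\big)-Q(g)\Big\}
\nonumber\\
&\le\E\sup_{g\in G}\big\{2\langle\sigma,g-q\rangle-Q(g)\big\}.
\label{eq:offset}
\end{align}
The second is the contraction principle with an offset
\citep[Lemma 5]{meir2003}. It states that for any function $Q$ and any 1-Lipschitz
functions $f_i$,
$$
\E\sup_g\Big\{\sum_i\sigma_if_i(g_i)-Q(g)\Big\}
\le\E\sup_g\Big\{\sum_i\sigma_ig_i-Q(g)\Big\}.
$$
We also used $\E\langle\sigma,q\rangle=0$. It remains to bound \eqref{eq:offset} by
$C(1+m)$.

{\it Step 3: a good event.} Let $\cE$ be the event that
$$
\|\Pi\sigma\|_\infty\le\frac1{2L^2}\qquad\text{and}\qquad
\sup_{w\in\cW}|\langle\Pi^\perp\sigma,\zeta\circ p^w\rangle|\le\frac\delta2.
$$
Row $i$ of $\Pi$ has squared norm $\Pi_{ii}$. By Hoeffding's inequality, the first
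condition fails with probability at most $2(n+1)n^{-1/(8L^4\eta)}$.

For the second, let $\epsilon=\delta/(4(n+1))$. Apply Sauer's lemma to the points
$(X_i,j\epsilon)$, with $j$ an integer between $0$ and $1/\epsilon$. It shows that
at most $e^{CV\ell}$ of the vectors $p^w$ form an $\epsilon$-net for all of them in
the maximum norm. Since $\|\Pi^\perp\sigma\|_1\le n+1$, passing to the net changes
each inner product by at most $\delta/4$. By \eqref{eq:cond} and Hoeffding's
inequality, the second condition fails with probability at most
$2\exp(CV\ell-V\ell/(32\eta^2))$. For small $\eta$, we conclude that
$\P(\cE^c)\le C/n$.

{\it Step 4: conclusion.} On $\cE$, we have
$2\langle\Pi^\perp\sigma,g\rangle\le\delta\|g\|_\cD$. Using \eqref{eq:fenchel} with
$b=2(\Pi\sigma)_i$ gives
$$
2\langle\sigma,g-q\rangle-Q(g)\le2L\|\Pi\sigma\|_2^2-2\langle\Pi^\perp\sigma,q\rangle.
$$
The event $\cE$ is invariant under $\sigma\mapsto-\sigma$, so the last term
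integrates to zero over $\cE$. Also $\E\|\Pi\sigma\|_2^2\le m$. Outside $\cE$, the
supremum in \eqref{eq:offset} is at most $Cn$, by the definition of $G$. Hence
\eqref{eq:offset} is at most $2Lm+C$.
\end{proof}

To pass from the objective of \eqref{eq:lp} to the risk, abbreviate
$I=\one\{Y_{n+1}\in\hC(X_{n+1})\}$, and drop the index $n+1$ from $X$, $S$ and $I^*$.

\begin{lemma}
\label{lem:risk}
For a $\delta$-valid band and an $L$-regular $P$, we have
$\cR\le16L\,\E[S(I-I^*)]+C\cA$.
\end{lemma}

\begin{proof}
Given $X$ and the band, the event $\{I\ne I^*\}$ has probability $\Delta$, while
$\{|S-q(X)|\le\Delta/(4L)\}$ has probability at most $\Delta/2$. Therefore
$$
\frac{\cR}{8L}\le\E\big[|S-q(X)|\,|I-I^*|\big]=\E\big[(S-q(X))(I-I^*)\big].
$$
For $g$ as in \eqref{eq:approx}, validity gives
$|\E[g(X)(I-I^*)]|\le\delta\sum_j|\nu_j|$. Moreover,
$$
\big|\E[(q-g)(X)(I-I^*)]\big|\le\E\big[|(q-g)(X)|\,\Delta\big]
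\le\frac{\cR}{16L}+4L\,\E\,(q-g)(X)^2.
$$
Combine these three bounds and take the infimum over $g$.
\end{proof}

\subsection{Rank lemma}

We now show that a valid band with small risk can exist only if the shifts have
small approximate rank. The argument is of Cram\'er--Rao type; see
\citet{derumigny2023} for general bounds that trade bias against variance. To choose
the perturbations we use the optimal design argument of \citet{kiefer1960}. In this
subsection, norms and inner products are those of $L^2(P_X)$, and each shift is
scaled so that $\E\,w(X)=1$.

\begin{lemma}
\label{lem:rank}
There is a constant $C_0$ with the following property. Let $P$ be continuous. Let
$\cH$ be a finite-dimensional space of functions such that
$\|\theta\|_\infty^2\le(n+1)\|\theta\|^2$ for all $\theta\in\cH$. Suppose that every
$w\in\cW$ is within distance $\epsilon$ of $\cH$, where
$$
\epsilon\ge C_0\sqrt{n+1}\,\delta\log(e/\delta).
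$$
If some $\delta$-valid band has risk $\cR$ at $P$, then there is a subspace of
dimension at most $Cn\cR$ within distance $4\epsilon$ of every $w\in\cW$.
\end{lemma}

\begin{proof}
{\it Step 1: a distribution on shifts.} Let $\bar w$ be the projection of $w$ on
$\cH$. These projections form a bounded set, because
$\|\bar w\|^2=\langle w,\bar w\rangle\le\|\bar w\|_\infty\le\sqrt{n+1}\,\|\bar w\|$.
Choose a finite $\cW'\subseteq\cW$ whose projections form an $\epsilon$-net of this
set. If all of them have norm at most $\epsilon$, the zero subspace proves the lemma.
Assume otherwise.

For $\lambda>0$, choose a distribution $\pi$ on $\cW'$ that maximizes
$\log\det(\Sigma+\lambda)$, where $\Sigma=\E_\pi[\bar w\otimes\bar w]$ acts on $\cH$.
Differentiating in the direction of a point mass gives
\begin{equation}
\label{eq:kw}
\langle\bar w,(\Sigma+\lambda)^{-1}\bar w\rangle\le
m:=\mathrm{tr}\big(\Sigma(\Sigma+\lambda)^{-1}\big)\qquad\text{for all }w\in\cW'.
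\end{equation}
By strict concavity the optimal $\Sigma$ is unique, and hence continuous in
$\lambda$. As $\lambda\to0$ we have $\lambda m\to0$. As $\lambda\to\infty$,
\eqref{eq:kw} gives $\liminf\lambda m\ge\max_{\cW'}\|\bar w\|^2>\epsilon^2$. We may
thus fix $\lambda$ so that $\lambda m=\epsilon^2$.

The eigenvectors of $\Sigma$ with eigenvalue at least $\lambda$ span a space of
dimension at most $2m$. By \eqref{eq:kw}, the squared distance from this space to
$\bar w$ is at most $2\lambda m=2\epsilon^2$ for $w\in\cW'$. Every $w\in\cW$ is
therefore within $(2+\sqrt2)\epsilon$ of it. It remains to prove $m\le Cn\cR$.

{\it Step 2: perturbations.} Let $\beta=\sqrt{\tau(1-\tau)}$ and
$\psi(x,y)=(\tau-\one\{y\in C^*(x)\})/\beta$. Given $X$, this function has mean zero
and variance one, and $|\psi|\le1/\beta$. For $w\in\cW'$, set
$$
\theta_w=\rho\,(\Sigma+\lambda)^{-1}\bar w,\qquad
\rho=\beta\sqrt{\frac{\lambda}{(n+1)m}}.
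$$
By \eqref{eq:kw}, $\|\theta_w\|^2\le\rho^2m/\lambda=\beta^2/(n+1)$, and so
$\|\theta_w\|_\infty\le\beta$. For $t\in[-1,1]$, the measure
$(1+t\,\theta_w\psi)\,dP$ is thus a distribution with covariate law $P_X$. Write
$\psi_i=\psi(Z_i)$. Under this distribution the value of $\cov_w-\tau$, averaged over
$w\sim\pi$, is the polynomial
$$
\Phi(t)=\E_\pi\E_P\bigg[w(X_{n+1})(I-\tau)
\prod_{i=1}^{n+1}\big(1+t\,\theta_w(X_i)\psi_i\big)\bigg].
$$
Validity gives $|\Phi(t)|\le\delta$ on $[-1,1]$.

{\it Step 3: the derivative is small.} For complex $|t|\le2$, the last factor of the
product has modulus at most $3$. The product of the first $n$ factors is independent
of $X_{n+1}$, and its mean squared modulus is $(1+|t|^2\|\theta_w\|^2)^n\le e^4$.
Hence $|\Phi(t)|\le3e^2$, and the $j$th Taylor coefficient of $\Phi$ has modulus at
most $3e^22^{-j}$. The Taylor polynomial of degree
$j_0=\lceil\log_2(1/\delta)\rceil$ is then bounded by $(1+3e^2)\delta$ on $[-1,1]$.
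By Bernstein's inequality for polynomials, its derivative at zero is at most $j_0$
times this bound. Thus
\begin{equation}
\label{eq:deriv}
|\Phi'(0)|\le C\delta\log(e/\delta)\le\frac{\beta^2\epsilon}{2\sqrt{n+1}}
=\frac{\beta\rho m}{2},
\end{equation}
provided that $C_0$ is large enough.

{\it Step 4: a small derivative forces risk.} Define
$M(x,x')=\E_\pi[w(x)\theta_w(x')]$. We have $I-\tau=(I-I^*)-\beta\psi_{n+1}$ and
$\E_\pi\langle w,\theta_w\rangle=\rho m$. Consequently,
$$
\Phi'(0)=-\beta\rho m+\E_P\bigg[(I-I^*)\sum_{i=1}^{n+1}M(X_{n+1},X_i)\psi_i\bigg].
$$
Let $\|M\|$ be the norm in $L^2(P_X\times P_X)$. The sum over $i\le n$ does not
involve $Y_{n+1}$, and its mean square is $n\|M\|^2$. Its contribution is at most
$\sqrt{n\cR}\,\|M\|$ in absolute value. Since $M(x,\cdot)\in\cH$, we have
$M(x,x)^2\le(n+1)\|M(x,\cdot)\|^2$. So the term $i=n+1$ contributes at most
$\beta^{-1}\sqrt{(n+1)\cR}\,\|M\|$. With \eqref{eq:deriv}, this yields
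\begin{equation}
\label{eq:cr}
\rho m\le C\sqrt{n\cR}\,\|M\|.
\end{equation}

To bound $\|M\|$, split $w=\bar w+(w-\bar w)$. The first part gives the kernel of
$\rho\,\Sigma(\Sigma+\lambda)^{-1}$, whose norm is at most $\rho\sqrt m$. For the
second, note that
$\E_\pi[\theta_w\otimes\theta_w]=\rho^2\Sigma(\Sigma+\lambda)^{-2}$ has operator norm
at most $\rho^2/\lambda$. By Cauchy--Schwarz, for each $x$,
$$
\big\|\E_\pi[(w-\bar w)(x)\,\theta_w]\big\|^2
\le\frac{\rho^2}{\lambda}\,\E_\pi\big[(w-\bar w)(x)^2\big].
$$
The integral of the right side is at most $\rho^2\epsilon^2/\lambda=\rho^2m$. Thus
$\|M\|\le2\rho\sqrt m$, and \eqref{eq:cr} gives $m\le Cn\cR$.
\end{proof}

\begin{remark}
\label{rem:local}
The proof uses \eqref{eq:goal} only for distributions within $\chi^2$-divergence
$1/n$ of $P$. It therefore also constrains bands that guarantee only
$\cov_w\ge1-\alpha$. Such a band either obeys the lower bound on risk, or overcovers
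by more than $2\delta$ under some shift at one of these nearby distributions.
\end{remark}

\subsection{Proof of Theorem \ref{thm:rank}}

For part (a), we use the reweighting lemma of \citet{cohen2015}, in the following
form. For any $r$-dimensional subspace $T\subseteq\R^{n+1}$ and any $b>0$, there is
$\zeta\in[0,1]^{n+1}$, with at most $r/b$ entries different from one, such that the
orthogonal projection $\Pi$ on $\{\zeta\circ v:v\in T\}$ has all diagonal entries at
most $b$.

Condition on the covariates. Let $T$ attain the approximate rank $r$ at accuracy
$\eta\delta/\sqrt{V\ell}$, and take $b=\eta/\log n$. Multiplication by $\zeta$ does
not increase distances, so \eqref{eq:cond} holds with $m=r$ and
$J\le r\log n/\eta$. Lemmas \ref{lem:avg} and \ref{lem:balance} give
\begin{equation}
\label{eq:regret}
\E[S(I-I^*)]=\frac1{n+1}\,\E\sum_iS_i(\widehat u_i-I_i^*)
\le\frac Cn\big(1+\log n\cdot\E\,r\big).
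\end{equation}
Lemma \ref{lem:risk} completes part (a).

For part (b), let $\cH$ consist of all functions supported on
$\{x_1,\ldots,x_{n+1}\}$. Each atom of $P_X$ has mass at least $1/(n+1)$, so $\cH$
satisfies the condition in Lemma \ref{lem:rank}. Every shift has distance zero from
$\cH$. The map $\theta\mapsto(\theta(x_i))_i/\sqrt{n+1}$ is an isometry into
$\R^{n+1}$, and it sends the scaled shift $w$ to $\sqrt{n+1}\,p^w$. The lemma now
gives $r(x;4C_0\delta\log(e/\delta))\le Cn\cR$. \qed

\subsection{Proof of Corollary \ref{cor:kernel}}
\label{sec:corproof}

Write $B=h^{-d}=n/N$, and note that $\ell$ and $\log(e/\delta)$ are both of order
$\log n$. After taking an $a$th root or a logarithm where needed, the condition
$t<b\,w_z(x)$ is a Boolean combination of boundedly many inequalities, each linear in
$O(d)$ functions of $(b,z)$. Hence $V\le C$. For a space $\cH$ of functions on the
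cube, let
$$
\Lambda=\sup_{\theta\in\cH\setminus\{0\}}\ \|\theta\|_\infty^2\big/\|\theta\|_{L^2(P_X)}^2.
$$

\paragraph{Approximating spaces.}
For $K_a$ and $k\ge1$, partition $[0,1]^d$ into equal cubes of side between $h/(2k)$
and $h/k$. Let $\cH$ consist of the functions that are polynomials of degree at most
$2a$ on each cell. Then $\dim\cH$ and $\Lambda$ are at most $CBk^d$. The function
$w_z$ is such a polynomial on every cell that misses the sphere $\|x-z\|=h$. At most
$Ck^{d-1}$ cells meet the sphere, and $w_z\le Ck^{-a}$ on them. We approximate $w_z$
by setting it to zero on those cells.

For the Gaussian kernel, use cells of side between $h\sqrt{\log n}$ and
$2h\sqrt{\log n}$, and polynomials of degree at most $D$ in each coordinate. For real
$v$, the function $t\mapsto e^{-(t-v)^2/2}$ is bounded by $n^2$ on any complex disc
with real center and radius $2\sqrt{\log n}$. On the disc of half that radius, its
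Taylor polynomial of degree $D$ has error at most $n^22^{-D}$. Take products over
coordinates. For any fixed $A$, a choice $D=O(\log n)$ then approximates every $w_z$
uniformly within $n^{-A}$. We fix $A=\gamma+3$. Here
$\dim\cH\le CB(\log n)^{d/2}$, and an expansion in Legendre polynomials gives
$\Lambda\le CB(D+1)^{2d}$.

\paragraph{Upper bounds.}
For $K_a$, choose $k$ by $k^{2a+1}=C_1N^{2\gamma-1}\log n$, with $C_1$ large. Since
$\gamma<\gamma_a$, we have $Bk^d\le n^{1-c}$. So $\Lambda\le n^{1-c}$ for both types
of kernel. With probability at least $1-1/n$, the following hold.
\begin{enumerate}
\item[(i)] Every cell contains at most twice its expected number of covariates.
\item[(ii)] Every ball of radius $h/2$ centered in the cube contains at least $cN$
covariates.
\item[(iii)] $\sum_i\theta(X_i)^2\ge\frac{n+1}2\|\theta\|_{L^2(P_X)}^2$ for all
$\theta\in\cH$.
\end{enumerate}
Statements (i) and (ii) follow from Chernoff's bound, applied for (ii) on a grid
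whose side is a small multiple of $h$. For (iii) we use the matrix Chernoff bound
\citep{tropp2012}. For independent positive semidefinite $m\times m$ matrices of norm
at most $\Lambda$, whose sum has mean $n+1$ times the identity, it states that the
smallest eigenvalue of the sum is below $(n+1)/2$ with probability at most
$me^{-(n+1)/(8\Lambda)}$.

Take $\zeta=\one$, and let $\Pi$ project on the vectors $(\theta(X_i))_i$ with
$\theta\in\cH$. By (iii), $\Pi_{ii}\le2\Lambda/(n+1)\le\eta/\log n$. By (ii),
$\sum_iw_z(X_i)\ge cN$. For $K_a$, (i) then gives
$$
\|\Pi^\perp p^{w_z}\|_2\le\frac{Ck^{-a}\sqrt{k^{d-1}\cdot Nk^{-d}}}{N}
=\frac{Ck^{-a-1/2}}{\sqrt N}\le\frac{\eta\delta}{\sqrt{V\ell}}.
$$
For the Gaussian kernel the left side is at most $Cn^{1/2-A}$, which is also small
enough. Thus Lemma \ref{lem:balance} applies with $m=\dim\cH$ and $J=0$. On the
exceptional event, the sum in that lemma is at most $L(n+1)$. As in
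\eqref{eq:regret}, we obtain
\begin{equation}
\label{eq:kregret}
\E[S(I-I^*)]\le C\dim\cH/n,
\end{equation}
and Lemma \ref{lem:risk} gives both upper bounds.

\paragraph{Centers outside the cube.}
Let $b=C_2h\sqrt{\log n}$, with $C_2$ large. Discard all cells that come within
distance $b$ of the boundary of the cube. Set $\zeta_i=0$ on those cells and
$\zeta_i=1$ elsewhere, and remove the corresponding blocks of $\Pi$. By (i),
$J\le Cnb$. Since $\Pi$ is block diagonal, the preceding bounds still hold for
centers in the cube.

Now let $z$ have distance $t>0$ from the cube. Every retained covariate is at
distance at least $t+b$ from $z$. For $K_a$ this gives $\zeta\circ p^{w_z}=0$. For
the Gaussian kernel, (ii) supplies a covariate within $t+h$ of $z$. Every retained
entry of $p^{w_z}$ is therefore at most $\exp(-(b^2-h^2)/(2h^2))\le n^{-A}$. Hence
\eqref{eq:cond} holds for all centers, at the additional cost
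$CJ/n\le Ch\sqrt{\log n}$.

\paragraph{Lower bounds.}
It suffices to use centers in the cube. We first bound the widths of this family by a
Fourier argument, of the kind used in discrepancy theory \citep{beck1987}. Let
$\widehat K(\xi)=\int K(x)e^{-2\pi i\langle\xi,x\rangle}dx$. List the numbers
$|\widehat K(hj)|^2$, $j\in\mathbb Z^d$, as $\lambda_1\ge\lambda_2\ge\cdots$. We claim
that if an $m$-dimensional space is within $4\epsilon$ of every scaled shift in
$L^2(P_X)$, then
\begin{equation}
\label{eq:width}
\sum_{i>2^dm}\lambda_i\le C\epsilon^2+e^{-c/h^2}.
\end{equation}

Indeed, $\E\,w_z(X)$ is of order $1/B$, so the space is within $C\epsilon$ of each
$Bw_z$ in $L^2([0,1]^d)$. For $z\in[1/4,3/4]^d$, the function $Bw_z$ agrees on the
cube with its periodization, exactly for $K_a$ and up to $e^{-c/h^2}$ for the
Gaussian. Translate the space on the torus by each vector in $\{0,1/2\}^d$, and take
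the span. This space has dimension at most $2^dm$, and it approximates every periodic
translate to the same accuracy. The second moment operator of a uniformly random
periodic translate has eigenvalues $\lambda_i$. Its mean squared distance from a space
of dimension $2^dm$ is at least the left side of \eqref{eq:width}. This proves the
claim.

For the Gaussian kernel, apply Lemma \ref{lem:rank} with the space $\cH$ above and
$\epsilon=C_0\sqrt{n+1}\,\delta\log(e/\delta)$. Its hypotheses hold because
$\Lambda\le n+1$ and $CBn^{-A}\le\epsilon$. We obtain \eqref{eq:width} with
$m\le Cn\cR$ and $\epsilon^2\le CBN^{1-2\gamma}\log^2n$. Now
$|\widehat K(\xi)|^2=(2\pi)^de^{-4\pi^2\|\xi\|^2}$. So at least $cB(\log n)^{d/2}$ of
the $\lambda_i$ exceed $N^{1/2-\gamma}$. For large $n$, the sum of any half of these
exceeds the right side of \eqref{eq:width}. Hence $m\ge cB(\log n)^{d/2}$, which
proves part (a).

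For $K_a$, each scaled shift is within $\epsilon=C_3\sqrt B\,k^{-a-1/2}$ of $\cH$. If
$\gamma<\gamma_a$, take $k^{2a+1}=c_1N^{2\gamma-1}/\log^2n$. If $\gamma>\gamma_a$,
take $k^d=c_1N$. In both cases $k\to\infty$, and for small $c_1$ we have
$\Lambda\le n+1$ and $\epsilon\ge C_0\sqrt{n+1}\,\delta\log(e/\delta)$. Lemma
\ref{lem:rank} gives \eqref{eq:width} with $m\le Cn\cR$.

The transform $\widehat K_a(\xi)$ is a constant multiple of
$\|\xi\|^{-a-d/2}J_{a+d/2}(2\pi\|\xi\|)$, where $J_{a+d/2}$ is the Bessel function.
Its asymptotic expansion \citep[Chapter IV]{stein1971} gives, for some constants
$c'>0$ and $\varphi$,
$$
\widehat K_a(\xi)=c'\|\xi\|^{-a-(d+1)/2}
\big(\cos(2\pi\|\xi\|-\varphi)+O(1/\|\xi\|)\big).
$$
Consider the lattice points with $hj\in[R,2R]^d$, for large $R$. Along a coordinate
direction, $\|hj\|$ increases in steps between $h/(2\sqrt d)$ and $h$. So the cosine
has absolute value at least $1/2$ at a fixed fraction of these points. At least
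$cBR^d$ of the $\lambda_i$ therefore exceed $cR^{-d-2a-1}$, and any half of them sum
to at least $cBR^{-2a-1}$. When $R$ is a small enough constant multiple of $k$, this
exceeds the right side of \eqref{eq:width}. It follows that $m\ge cBk^d$, and so
$\cR\ge ck^d/N$. This gives both lower bounds in part (b). \qed

\section{Discussion}
\label{sec:discuss}

Finite-sample coverage can be guaranteed under any family of covariate shifts at
once. For families of finite VC dimension, its cost is governed by the approximate
rank of the weighted conformal probability vectors. An infinite-dimensional span is
therefore no obstacle when the widths decay quickly, as they do for Gaussian
translates. We close with three directions in which our results are incomplete.

\paragraph{Length under a one-sided guarantee.}
Suppose that $Y|X$ has a positive density $f(y|x)$ on the response space, and take
$s=1/f$. The objective in Theorem \ref{thm:valid} is then expected length. With
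$\delta=\alpha/2$, the band \eqref{eq:band} is the shortest at $P$ among those with
coverage at least $1-\alpha$ under every shift for all exchangeable data. Its feasible
set contains that of every smaller tolerance. For centers in the cube and regular $P$,
\eqref{eq:kregret} thus bounds its excess length over the level $1-\alpha$ conditional
oracle by $C(\delta+\dim\cH/n)$, for any tolerance $\delta$ to which that bound
applies. Optimizing gives $(\log n)^{d/2}/N$ for the Gaussian kernel and, up to
logarithms, $N^{-(d+2a+1)/(2d+2a+1)}$ for $K_a$. We have not shown that these rates
are optimal for length alone among bands valid only for i.i.d.\ data. Our lower bounds
also use a limit on overcoverage, as explained in Remark \ref{rem:local}.

\paragraph{Logarithms and larger families.}
The Gaussian rate is sharp up to constants, but the other bounds have logarithmic
gaps. Theorem \ref{thm:valid} and Lemma \ref{lem:rank} hold for all families, whereas
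the upper bound on risk needs finite VC dimension. We do not know the optimal cost for
larger families, such as all Lipschitz likelihood ratios.

\paragraph{Computation.}
The program \eqref{eq:lp} has $n+1$ variables and possibly infinitely many linear
constraints. For kernel shifts, finding a violated constraint means optimizing a
kernel average over the center. Coverage is preserved if $\cB(x)$ is replaced by any
nonempty compact convex subset chosen symmetrically in the points, so conservative
finite approximations are safe. It would be useful to find such approximations that
are both accurate and fast when $d$ is large.

\end{document}
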